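# On the Overshoot and Iteration Complexity of Generalized Policy Iteration for Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies the global transient of integral generalized policy iteration (I-GPI) for continuous-time linear quadratic regulation, with every update computed without error. For stabilizable and detectable systems with bounded update horizons, we identify exactly the initial matrices from which convergence is uniform in the accumulated horizon. They include all positive semidefinite matrices. For controllable systems and positive semidefinite initial matrices of norm at most $\kappa$, we then determine the cost of this convergence. With horizons at most $\gamma$, the iterates never exceed $\exp O(\gamma\sqrt\kappa+\ln\kappa)$, and a triple integrator attains this order when $\gamma\ge\ln\kappa$. A variable horizon rule converges quadratically and reaches accuracy $\varepsilon$ in $O(\ln\kappa+\ln\ln(1/\varepsilon))$ iterations. No choice of horizons improves this worst-case order. In contrast, on the triple integrator every constant horizon needs at least $\kappa^{1/7-o(1)}$ iterations in the worst case.**

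## I. Introduction

Generalized policy iteration alternates a partial evaluation of the current policy with a greedy improvement [1], [2]. Its continuous-time version, integral GPI (I-GPI), is due to Vrabie and Lewis [3]. It evaluates each policy over a finite *update horizon* $\gamma$ and does not use the internal dynamics. For linear quadratic regulation (LQR) and a stabilizing policy, the limit $\gamma\to\infty$ is Kleinman's iteration [4].

Lee, Chun, Park, and Choi [5, Theorem 2] gave local stability, monotonicity, and convergence criteria for I-GPI. Their convergence criterion requires, at every iteration, that the Riccati residual lie below a threshold. This threshold is positive only when the closed-loop transition matrix is a contraction. They obtained quadratic convergence to the solution for $\gamma=\infty$, observed overshoots in simulations, and left global results as future work. The sequel [6] gives matrix inequality conditions for stability and two modes of monotone convergence, under sign conditions on the residual.

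Other methods avoid an initial stabilizing policy by changing the update. These include value iteration with vanishing steps and resets [7], bias and homotopic policy iterations [8], [9], and a finite-horizon bootstrap with time-varying gains [10]. The I-GPI update also coincides with the exponential Rosenbrock–Euler scheme for the Riccati differential equation (RDE), which has been studied as a time integrator [11], [12]. To our knowledge, these works determine neither the worst-case overshoot of I-GPI nor the number of iterations that it needs.

This paper replaces the local criteria of [5] by three results.

1. For bounded horizons, the domain of uniform convergence of I-GPI is identified exactly, with the optimal exponential rate. For controllable systems, the overshoot is also bounded (Theorem 1).
2. For controllable systems, the best worst-case iteration count over all horizon schedules is determined up to constants. It is attained by a rule that converges quadratically from every positive semidefinite matrix (Theorem 2).
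3. An example shows that the overshoot bound has the right order for long horizons, and that constant horizons are exponentially slower than variable ones in the worst case (Theorem 3).

Several tools are borrowed. One-sided propagation of the Bellman residual is standard for discounted problems [13]. The shift by the antistabilizing Riccati solution is classical [14]. Lemma 7 uses the parametric Lyapunov equation of [15], and Lemma 2 resembles estimates known for its solutions [16]. Enlarging the step as the residual falls is the idea of pseudo-transient continuation [17]. The main new estimate is the high-gain contraction in Lemma 4.

*Notations:* $M'$, $\|M\|$, and $\|M\|_{\rm f}$ are the transpose, spectral norm, and Frobenius norm of $M$, and $\preceq$ is the semidefinite order. We write $\ln_+=\max\{\ln,0\}$. The symbol $C$ denotes positive constants that depend only on the LQR data, and $C_n$ those that depend only on the state dimension $n$. Their values may change between occurrences.

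## II. Preliminaries on LQR

Consider the system and cost

$$\dot x=Ax+Bu,\qquad \int_0^\infty (x'Sx+u'Ru)\,dt,$$

where $x\in\mathbb R^n$, $B\ne0$, $S\succeq0$, and $R\succ0$. The triple $(A,B,S^{1/2})$ is stabilizable and detectable throughout. Put

$$G:=BR^{-1}B',\qquad Ric(P):=A'P+PA-PGP+S .$$

Let $P^*\succeq 0$ be the stabilizing solution of $Ric(P)=0$. Let $A_*:=A-GP^*$ and $\alpha:=-\max\operatorname{Re}\lambda(A_*)>0$.

### A. The Antistabilizing Solution

Define

$$\Sigma:=\int_0^\infty e^{A_*t}Ge^{A_*'t}dt,\qquad \mathcal D:=\{P=P':\ I+\Sigma^{1/2}(P-P^*)\Sigma^{1/2}\succ0\}.$$

In Kalman coordinates, $A$ is block upper triangular with a controllable leading block and a Hurwitz trailing block. We mark leading blocks by a hat, so $G=\operatorname{diag}(\hat G,0)$ and $\Sigma=\operatorname{diag}(\hat\Sigma,0)$. The *controllable part* $(\hat A,\hat G,\hat S)$ is detectable, and its stabilizing solution is $\hat P^*$. Moreover, $P\in\mathcal D$ if and only if $\hat P\succ\hat P^*-\hat\Sigma^{-1}$.

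**Lemma 1:** Let $(A,B)$ be controllable, $P_-:=P^*-\Sigma^{-1}$, and $F:=A-GP_-$. Then $-F$ is Hurwitz, $P_-\prec0$, and

$$Ric(P_-+Y)=F'Y+YF-YGY. \tag{1}$$

For $Y\succ0$,

$$\|Y^{-1}-\Sigma\|\le C\|Y^{-1}\|^2\,\|Ric(P_-+Y)\|. \tag{2}$$

*Proof:* We have $A_*\Sigma+\Sigma A_*'+G=0$ and $Ric(P^*+X)=A_*'X+XA_*-XGX$. These give $Ric(P_-)=0$, hence (1), and $F=-\Sigma A_*'\Sigma^{-1}$. Consequently

$$P_-=-\int_0^\infty e^{-F't}(S+P_-GP_-)e^{-Ft}dt\preceq0 .$$

The kernel of this integral is an $F$-invariant subspace on which $S=0$ and $A=F$. It is trivial by detectability. Finally, $X=Y^{-1}-\Sigma$ solves $FX+XF'=Y^{-1}Ric(P_-+Y)Y^{-1}$, which gives (2). ■

Applied to the controllable part, Lemma 1 shows that the open set $\mathcal D$ always contains every $P\succeq0$.

### B. Normalized Coordinates

Let $(A,B)$ be controllable and $c_F:=\max\{1,\|F\|_{\rm f}\}$. For $Y\succ0$, put

$$\tilde F:=Y^{1/2}FY^{-1/2},\quad \tilde G:=Y^{1/2}GY^{1/2},\quad \tilde A:=\tilde F-\tilde G,\quad \tau:=\operatorname{tr}(GY).$$

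Under a one-sided residual bound, the scalar gain $\tau$ controls all of $Y$.

**Lemma 2:** Let $c\ge c_F$ and $Ric(P_-+Y)\preceq cY$. Then $W:=cI+\tilde G-\tilde F-\tilde F'\succeq0$, and

$$|\operatorname{tr}W-\tau|\le nc,\qquad \|\tilde F\|_{\rm f}\le(n+1)c+\tau,\qquad \|Y\|\le C(c+\tau)^{2n-1}. \tag{3}$$

In particular, if $\tau\ge2nc$, then $\|\tilde F\|\le2\tau$, $\|\tilde A\|\le3\tau$, and $\tau/2\le\operatorname{tr}W\le2\tau$.

*Proof:* By (1), $W\succeq0$. The first bound follows from $0<\operatorname{tr}F\le nc$. The matrix $\tilde F+\tilde F'$ is a difference of two positive semidefinite matrices of trace at most $nc+\tau$. Therefore

$$\|\tilde F\|_{\rm f}^2=\tfrac12\|\tilde F+\tilde F'\|_{\rm f}^2-\operatorname{tr}F^2\le(nc+\tau)^2+c^2 .$$

For the last bound, $\sum_{j<n}F^jGF'^j$ is positive definite by controllability, and

$$\operatorname{tr}\Big(Y\sum_{j<n}F^jGF'^j\Big)=\sum_{j<n}\operatorname{tr}(\tilde F^j\tilde G\tilde F'^j)\le\tau\sum_{j<n}\|\tilde F\|^{2j}.\qquad■$$

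## III. Global Behavior of Generalized Policy Iteration

### A. Integral GPI with Variable Horizons

A *schedule* is a sequence of finite horizons $\gamma_i>0$. Its accumulated horizon is $s_i:=\sum_{j<i}\gamma_j$. Starting from a symmetric $P_0$, write $A_i:=A-GP_i$, $E_i:=e^{A_i\gamma_i}$, and $\mathcal R_i:=Ric(P_i)$. I-GPI consists of the following steps.

**Policy Evaluation:**

$$P_{i+1}=\int_0^{\gamma_i}e^{A_i't}(S+P_iGP_i)e^{A_it}dt+E_i'P_iE_i. \tag{4}$$

**Policy Improvement:** $K_{i+1}=R^{-1}B'P_{i+1}$.

Constant schedules give the algorithm of [5]. Clearly (4) preserves $P_i\succeq0$. By [5, Proposition 1],

$$P_{i+1}-P_i=\int_0^{\gamma_i}e^{A_i't}\mathcal R_ie^{A_it}dt, \tag{5}$$

$$\mathcal R_{i+1}=E_i'\mathcal R_iE_i-(P_{i+1}-P_i)G(P_{i+1}-P_i). \tag{6}$$

For any symmetric $\bar P$ and $Z_i:=P_i-\bar P$, we have $A_i'\bar P+\bar PA_i+S+P_iGP_i=Ric(\bar P)+Z_iGZ_i$. Hence (4) is also equivalent to

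$$Z_{i+1}=E_i'Z_iE_i+\int_0^{\gamma_i}e^{A_i't}\big(Z_iGZ_i+Ric(\bar P)\big)e^{A_it}dt. \tag{7}$$

Let $N_\varepsilon$ be the least $N$ such that $\|P_i-P^*\|\le\varepsilon$ for all $i\ge N$, with $N_\varepsilon=\infty$ if there is none.

### B. Policy Evaluation at High Gain

In this subsection, $(A,B)$ is controllable and $P_0\in\mathcal D$. Define

$$Y_i:=P_i-P_-,\qquad \tau_i:=\operatorname{tr}(GY_i),\qquad \rho_i:=\min\{\rho\ge0:\ \mathcal R_i\preceq\rho Y_i\}.$$

**Lemma 3:** The following hold for every schedule.

1. If $Y_0\succeq\vartheta\Sigma^{-1}$ with $\vartheta\in(0,1]$, then $Y_i\succeq\vartheta\Sigma^{-1}$ for all $i$.
2. $\rho_{i+1}\le\rho_i\le2\|F\|(\|Y_0\|\|Y_0^{-1}\|)^{1/2}$.
3. $\max\operatorname{Re}\lambda(A_i)\le\rho_i/2$ and $Y_{i+1}\preceq e^{\rho_i\gamma_i}Y_i$.

*Proof:* For item 1, use (7) with $\bar P=P_-+\vartheta\Sigma^{-1}$. Its residual is $\vartheta(1-\vartheta)\Sigma^{-1}G\Sigma^{-1}\succeq0$.

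For item 2, (6) and (7) with $\bar P=P_-$ give $\mathcal R_{i+1}\preceq\rho_iE_i'Y_iE_i\preceq\rho_iY_{i+1}$. Also $\rho_0\le2\|Y_0^{1/2}FY_0^{-1/2}\|$ by (1).

For item 3, $A_i'Y_i+Y_iA_i=\mathcal R_i-Y_iGY_i\preceq\rho_iY_i$. Thus $e^{A_i't}Y_ie^{A_it}\preceq e^{\rho_it}Y_i$. This bounds the eigenvalues, and with (5) it bounds $Y_{i+1}$. ■

From now on, $c:=\max\{c_F,\rho_0\}$, so Lemma 2 applies to every $Y_i$.

**Lemma 4:** There is $\delta=\delta(n)\in(0,1/(2n)]$ such that, whenever $\tau_i\ge c/\delta$,

$$\tau_{i+1}\le(1-\delta)\tau_i+nce^{c\gamma_i}\qquad\text{if }\gamma_i\tau_i\ge1, \tag{8}$$

$$\ln\det Y_{i+1}\le\ln\det Y_i-\delta\gamma_i\tau_i\qquad\text{if }\gamma_i\tau_i\le1. \tag{9}$$

*Proof:* Normalize at $Y=Y_i$ and drop the index $i$. By (5),

$$Y^{-1/2}Y_{i+1}Y^{-1/2}=I+\int_0^\gamma e^{\tilde A't}(cI-W)e^{\tilde At}dt. \tag{10}$$

With $\Gamma(t):=\int_0^te^{\tilde As}\tilde Ge^{\tilde A's}ds$, this gives

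$$\tau_{i+1}-\tau=c\operatorname{tr}\Gamma(\gamma)-\operatorname{tr}(W\Gamma(\gamma)).$$

Since $\tilde A+\tilde A'-cI\preceq-\tilde G$,

$$\frac{d}{dt}\big(e^{-ct}e^{\tilde At}e^{\tilde A't}\big)\preceq-e^{-ct}e^{\tilde At}\tilde Ge^{\tilde A't}.$$

Integration yields $\Gamma(\gamma)\preceq e^{c\gamma}I$. As $\Gamma$ is nondecreasing, (8) follows once we show that, for some $\delta(n)>0$,

$$\tau\ge c/\delta\quad\Longrightarrow\quad\operatorname{tr}\big(W\Gamma(1/\tau)\big)\ge\delta\tau .$$

Suppose this fails. Then there are $n$-dimensional instances along which $c/\tau\to0$ and $\operatorname{tr}(W\Gamma(1/\tau))/\tau\to0$. By Lemma 2, a subsequence of $(\tilde F,\tilde G,W)/\tau$ converges to some $(F_\infty,G_\infty,W_\infty)$. The spectral radius of $\tilde F$ is at most $c$, so $F_\infty$ is nilpotent. Furthermore, $G_\infty,W_\infty\succeq0$ and

$$F_\infty+F_\infty'=G_\infty-W_\infty,\qquad\operatorname{tr}G_\infty=1,\qquad W_\infty e^{(F_\infty-G_\infty)t}G_\infty=0\ \text{ on }[0,1].$$

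Let $\mathcal V$ be the controllable subspace of $(F_\infty-G_\infty,G_\infty)$. It contains the range of $G_\infty$, is $F_\infty$-invariant, and lies in $\ker W_\infty$. Taking the trace of the first identity over $\mathcal V$ gives $2\operatorname{tr}(F_\infty|_{\mathcal V})=1$. This contradicts nilpotency, so (8) holds.

Now let $\gamma\tau\le1$. For $t\le\gamma$, we have $\|e^{\tilde At}\|^2\le e^{ct}\le e$. The smallest singular value of $e^{\tilde At}$ is at least $e^{-3}$. Applying $\ln\det M\le\operatorname{tr}(M-I)$ to (10) gives

$$\ln\det Y_{i+1}-\ln\det Y\le\gamma\,(enc-e^{-6}\tau/2).$$

This proves (9) after $\delta$ is decreased so that $(en+1)\delta\le e^{-6}/2$. ■

**Proposition 1:** Let $\gamma_i\le\bar\gamma$ and $Y_i\succeq\eta I$ for all $i$, where $\eta\in(0,1]$. Then

$$\sup_i\ln\|Y_i\|\le C\big(c\bar\gamma+\ln(c+\|Y_0\|)+\ln(2/\eta)\big). \tag{11}$$

*Proof:* Put

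$$L:=1+\frac{2nc\bar\gamma}{\delta},\qquad \tau^\sharp:=\frac c\delta\max\{2ne^{c\bar\gamma},L\},\qquad\Phi_i:=\ln\det Y_i+L\ln\tau_i .$$

Suppose $\tau_i\ge\tau^\sharp$. If $\gamma_i\tau_i\ge1$, then (8) and Lemma 3 give $\Phi_{i+1}-\Phi_i\le nc\bar\gamma-L\delta/2\le0$. Otherwise, (9) and Lemma 3 give $\Phi_{i+1}-\Phi_i\le\gamma_i(cL-\delta\tau_i)\le0$.

Let $\bar\tau:=\max\{\tau_0,e^{c\bar\gamma}\tau^\sharp\}$. If $\tau_i>\bar\tau$, let $j<i$ be the last index with $\tau_j\le\bar\tau$. Then $\tau_j\ge e^{-c\bar\gamma}\tau_{j+1}>\tau^\sharp$, so $\Phi_i\le\Phi_j$. By (3),

$$n\ln\eta+L\ln\tau_i\le n\ln\big(C\bar\tau^{2n-1}\big)+L\ln\bar\tau .$$

Since $L\ge1$, we obtain $\ln\tau_i\le C(\ln\bar\tau+\ln(2/\eta))$ for all $i$. A second use of (3) gives (11). ■

The next lemma limits how fast the gain can fall.

**Lemma 5:** Let $\bar P\in\{P_-,P^*\}$, $Z_i=P_i-\bar P\succ0$, and $\zeta_i:=\operatorname{tr}(GZ_i)$. If $\operatorname{tr}(GZ_ie^{A_it})\ge\zeta_i/2$ on $[0,t_0]$, then for every $\gamma_i>0$,

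$$\zeta_{i+1}\ge\frac{\zeta_i}{4n}\min\{1,\zeta_it_0\}.$$

In particular, $\tau_i\ge2nc$ implies $\tau_{i+1}\ge\tau_i/(32n)$.

*Proof:* Let $f(t):=\|G^{1/2}Z_ie^{A_it}G^{1/2}\|_{\rm f}^2$. By Cauchy–Schwarz, $f\ge\zeta_i^2/(4n)$ on $[0,t_0]$. Since $Z_iGZ_i\preceq\zeta_iZ_i$, (7) gives

$$\zeta_{i+1}\ge f(\gamma_i)/\zeta_i+\int_0^{\gamma_i}f(t)\,dt .$$

Use the first term if $\gamma_i\le t_0$ and the second otherwise. For the last claim, take $\bar P=P_-$ and $t_0=1/(8\tau_i)$. Then $\operatorname{tr}(GY_ie^{A_it})=\operatorname{tr}(\tilde Ge^{\tilde At})\ge\tau_i(2-e^{3\tau_it})\ge\tau_i/2$ on $[0,t_0]$. ■

### C. Stability, Convergence & Overshoot of I-GPI

We return to stabilizable systems. In Kalman coordinates, let $D_h:=\operatorname{diag}(I,hI)$. For a controllable system, $D_h=I$.

**Lemma 6:** Let $0<\beta<\alpha$. After a block diagonal change of coordinates, there are $r,h_0>0$ with the following property. If $0<h\le h_0$ and $d_i:=\|D_h(P_i-P^*)D_h\|\le r$, then

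$$d_{i+1}\le e^{-2\beta\gamma_i}d_i+\frac{\|G\|}{2\beta}(1-e^{-2\beta\gamma_i})d_i^2\le\frac{1+e^{-2\beta\gamma_i}}2\,d_i. \tag{12}$$

If $d_j\le r$ and all horizons are at most $\bar\gamma$, then $d_i\le Me^{-2\beta(s_i-s_j)}$ for $i\ge j$, with $M$ independent of the schedule.

*Proof:* Take $\beta<\beta_1<\beta_2<\alpha$. Choose coordinates in which both diagonal blocks of $A_*$ have symmetric part at most $-\beta_2I$. The off-diagonal block of $A^h:=D_h^{-1}A_*D_h$ is proportional to $h$. So $A^h$ has symmetric part at most $-\beta_1I$ for small $h$.

The scaled error $Z_i:=D_h(P_i-P^*)D_h$ obeys (7) with zero residual term and with $A_i$ replaced by $A^h-GZ_i$. Taking $\|G\|r\le\min\{\beta,\beta_1-\beta\}$ proves (12).

For bounded horizons, the second bound in (12) gives exponential decay in $s_i-s_j$. Hence $\sum_{i\ge j}\gamma_id_i$ is uniformly bounded. The first bound gives $d_{i+1}\le d_i\exp(-2\beta\gamma_i+\|G\|e^{2\beta\bar\gamma}\gamma_id_i)$, and the last claim follows by iteration. ■

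**Theorem 1:** Let $(A,B,S^{1/2})$ be stabilizable and detectable, and fix $\bar\gamma>0$.

1. (**monotonicity**) If $P_0\in\mathcal D$, then for every schedule $P_i\in\mathcal D$, the numbers $\rho_i$ of the controllable part are nonincreasing, and $\max\operatorname{Re}\lambda(A_i)\le\rho_i/2$.
2. (**domain of uniform convergence**) The following are equivalent.
   - (a) $P_0\in\mathcal D$.
   - (b) For each $\beta\in(0,\alpha)$ there is $M$ such that $\|P_i-P^*\|\le Me^{-2\beta s_i}$ for all $i$ and all schedules in $(0,\bar\gamma]$.
   - (c) There is a continuous $\psi$ on $[0,\infty)$, tending to zero at infinity, such that $\|P_i-P^*\|\le\psi(s_i)$ for all $i$ and all constant schedules in $(0,\bar\gamma]$.

   The constant $M$ can be chosen uniformly on compact subsets of $\mathcal D$.
3. (**eventual stability**) If $P_0\in\mathcal D$ and $\gamma_i\le\bar\gamma$, then $A_i$ is Hurwitz whenever $s_i$ exceeds a threshold independent of the schedule.
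4. (**optimality of the rate**) If $P_0\succ P^*$, there is $m>0$ such that $\|P_i-P^*\|\ge me^{-2\alpha s_i}$ for every schedule.
5. (**overshoot**) Let $(A,B)$ be controllable, $0\preceq P_0\preceq\kappa I$ with $\kappa\ge2$, and $\gamma_i\le\bar\gamma$. Then for all $i$,

$$\rho_i\le C\sqrt\kappa,\qquad\|P_i\|\le\exp\big(C(\bar\gamma\sqrt\kappa+\ln\kappa)\big). \tag{13}$$

*Proof:* Each $A_i$ is block upper triangular with the same Hurwitz trailing block. Hence $\hat P_i$ is the I-GPI sequence of the controllable part, and item 1 follows from Lemma 3.

In item 5, $Y_0\succeq-P_-\succ0$. So Lemma 3 provides $\eta$ depending only on the data, and $c\le C\sqrt\kappa$. Proposition 1 then gives (13).

We prove (a)$\Rightarrow$(b) in three steps. The first two concern the controllable part, and we omit the hats there. Constants $M$ may depend on $\bar\gamma$, on $\beta$, and on a compact subset of $\mathcal D$ containing $P_0$, but not on the schedule.

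*Step 1: decay of the transition products.* For $s\in[s_i,s_{i+1}]$, let $Y(s)$ be the value of $Y_{i+1}$ when $\gamma_i$ is replaced by $s-s_i$. By (7),

$$\dot Y=A_i'Y+YA_i+Y_iGY_i .$$

Lemma 3 and Proposition 1 give uniform bounds $\eta I\preceq Y(s)\preceq\bar yI$. Define $\Psi$ by $\dot\Psi=\Psi A_i$ and $\Psi(0)=I$, so that $\Psi(s_i)=E_0\cdots E_{i-1}$. For $z:=\Psi^{-1}z_0$ and $w:=G^{1/2}Y_iz$,

$$\dot z=-Fz+G^{1/2}w,\qquad\frac d{ds}z'Yz=\|w\|^2 .$$

Let $H\succ0$ solve $F'H+HF=2I$. Then $\frac d{ds}z'Hz\le-\|z\|^2+\|HGH\|\|w\|^2$. Choose $b>0$ with $b\|HGH\|\le1$ and $b\|H\|\le\eta/2$. The function $U:=z'(Y-bH)z$ satisfies

$$\tfrac\eta2\|z\|^2\le U\le\bar y\|z\|^2,\qquad\dot U\ge b\|z\|^2\ge\nu U,\qquad\nu:=b/\bar y .$$

Therefore $\|\Psi(s)\|^2\le(2\bar y/\eta)e^{-\nu s}$.

*Step 2: summability of the error.* By (6), $\mathcal R_i\preceq\Psi(s_i)'\mathcal R_0\Psi(s_i)\preceq a_iI$ with $a_i:=Me^{-\nu s_i}$. Since the horizons are bounded, $\sum\gamma_ia_i\le M$. The matrices $A_i$ are bounded, so $\int_0^{\gamma_i}e^{A_it}e^{A_i't}dt$ lies between $\gamma_iI/M$ and $M\gamma_iI$. Thus (5) gives

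$$\operatorname{tr}(Y_{i+1}-Y_i)\le M\gamma_ia_i-M^{-1}\gamma_i\operatorname{tr}(a_iI-\mathcal R_i).$$

Summing yields $\sum\gamma_i\|\mathcal R_i\|\le M$. By (2) and the bounds on $Y_i$, with hats restored,

$$\sum_i\gamma_i\|\hat P_i-\hat P^*\|\le M. \tag{14}$$

*Step 3: entry into the local region.* Use the coordinates and the scaled error $Z_i$ of Lemma 6. By (14), there is $s^*$ such that every schedule passing $s^*$ has an index $j$ with $s_j\le s^*$ and $\|\hat P_j-\hat P^*\|\le r/2$.

By (5), $Z_{i+1}=Z_i+\gamma_i\varphi(Z_i,\gamma_i,h)$, where

$$\varphi(Z,\gamma,h)=\int_0^1e^{(A^h-GZ)'\gamma t}\big((A^h)'Z+ZA^h-ZGZ\big)e^{(A^h-GZ)\gamma t}dt .$$

This map is smooth, also at $h=0$. For $h=0$, the recursion has the uniformly bounded solution $Z_i^0:=\operatorname{diag}(\hat P_i-\hat P^*,0)$, and $\|Z_0-Z_0^0\|\le Mh$. By the discrete Gronwall inequality, we can fix $h>0$, independently of the schedule, so that $\|Z_i-Z_i^0\|\le r/2$ whenever $s_i\le s^*$. The error is thus uniformly bounded for $s_i\le s^*$, and $d_j\le r$. Lemma 6 gives (b), and item 3 follows from (b).

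Clearly (b) implies (c). Assume (c). By (5), I-GPI is a consistent one-step method for $\dot P=Ric(P)$, $P(0)=P_0$. Letting the constant horizon tend to zero gives $\|P(s)-P^*\|\le\psi(s)$ on the maximal interval of existence. So $P(s)$ exists for all $s\ge0$ and tends to $P^*$. On the controllable part, $Y=P-P_-$ solves

$$\dot Y=(F-GY/2)'Y+Y(F-GY/2).$$

Hence $Y(s)$ is congruent to $Y_0$. Its limit is positive definite, so $Y_0\succ0$, which is (a).

For item 4, note that $x'P_ix$ is the cost of one particular control on $[0,s_i]$ with terminal weight $P_0$. The RDE solution gives the minimal such cost. Solving the RDE for $(P-P^*)^{-1}$ therefore yields

$$P_i-P^*\succeq e^{A_*'s_i}\Big((P_0-P^*)^{-1}+\int_0^{s_i}e^{A_*t}Ge^{A_*'t}dt\Big)^{-1}e^{A_*s_i}. \tag{15}$$

The integral is at most $\Sigma$, and $\|e^{A_*s}\|\ge e^{-\alpha s}$. ■

*Remark 1:* For a constant horizon and $P_0\succeq0$, Theorem 1 removes the residual condition from the convergence statement of [5, Theorem 2], as well as the sign conditions of [6]. It does not assert that every intermediate policy is stabilizing.

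### D. Optimal Horizon Schedules

Let $(A,B)$ be controllable. For $\mu>0$, define

$$\Pi(\mu):=\Big(\int_0^\infty e^{-\mu t}e^{-Ft}Ge^{-F't}dt\Big)^{-1}.$$

This matrix increases with $\mu$, and $\Pi(\mu)\succeq\mu I/C$. Integration by parts shows that it solves the parametric equation of [15],

$$F'\Pi+\Pi F-\Pi G\Pi=-\mu\Pi. \tag{16}$$

**Lemma 7:** There are $\theta\in(0,1]$ and $q>1$, depending only on $n$, with the following property. If $\mu\ge c_F$, $0\preceq Y_i\preceq\Pi(\mu)$, and $\gamma_i=\theta/\mu$, then $Y_{i+1}\preceq\Pi(\mu/q)$.

*Proof:* Normalize at $\Pi(\mu)$, so that $\Pi(\mu)=I$ and $\|Y_i\|\le1$. By (16), $\operatorname{tr}\tilde G=2\operatorname{tr}F+n\mu\le3n\mu$. Lemma 2, applied with the constant $c_F$, gives $\|\tilde F\|_{\rm f}\le5n\mu$.

Let $Y(t)$ be the update of $Y_i$ with horizon $t\le\theta/\mu$. By (5), $\|Y(t)-Y_i\|\le C_n\theta$. Put $Z:=I-Y$ and $J:=\tilde F-\tilde G(I+Y)/2$. By (7) and (16),

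$$\dot Z=J'Z+ZJ+\mu I-(Y-Y_i)\tilde G(Y-Y_i),\qquad Z(0)\succeq0,$$

and $\|J\|\le C_n\mu$. For small $\theta=\theta(n)$, the last two terms together are at least $\mu I/2$. Variation of constants gives $Z(\theta/\mu)\succeq\frac\theta2e^{-C_n\theta}I\succeq\frac\theta4I$. Thus $Y_{i+1}\preceq(1-\theta/4)I$.

Since $-\tilde F$ is Hurwitz, the Schur form bound of [18] gives

$$\|e^{-\tilde Ft}\|\le\sum_{k<n}\frac{(\|\tilde F\|_{\rm f}t)^k}{k!}\le C_n(1+\mu t)^{n-1}.$$

Consequently,

$$\|\Pi(\mu/q)^{-1}-I\|\le C_n\int_0^\infty(e^{-t/q}-e^{-t})(1+t)^{2n-2}dt .$$

The right side is at most $\theta/4$ for $q=q(n)$ close to one. Then $\Pi(\mu/q)\succeq(1-\theta/4)I$. ■

**Theorem 2:** Let $(A,B,S^{1/2})$ be controllable and detectable, $\kappa\ge2$, and $0<\varepsilon\le1/3$.

1. (**quadratic convergence from every semidefinite start**) Let $0\preceq P_0\preceq\kappa I$. With $q$ from Lemma 7, choose

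$$\gamma_i=\max\Big\{\min\{1,\kappa^{-2}q^i\},\ \ln_+^2\frac1{\|\mathcal R_i\|}\Big\}, \tag{17}$$

   and stop if $\mathcal R_i=0$, in which case $P_i=P^*$. Then $\|P_{i+1}-P^*\|\le C\|P_i-P^*\|^2$ for $i\ge C\ln\kappa$, and

$$N_\varepsilon\le C\ln\kappa+\log_2\ln(1/\varepsilon).$$

2. (**optimality**) If $P_0=\kappa I$ and $\kappa\ge C$, then every schedule satisfies

$$N_\varepsilon\ge C^{-1}\big(\ln\kappa+\ln\ln(1/\varepsilon)\big)-C.$$

*Proof:* For item 1, we first show that $\|P_j\|\le C$ for some $j\le C\ln\kappa$. This is trivial for bounded $\kappa$. Otherwise, $\mu_i:=\theta\kappa^2q^{-i}$ satisfies $\mu_0\ge c_F$ and $Y_0\preceq\Pi(\mu_0)$.

Let $j$ be the first index with $\mu_j<c_F$ or $\|\mathcal R_j\|<1$. Then $j\le C\ln\kappa$, and (17) gives $\gamma_i=\theta/\mu_i$ for $i<j$. By Lemma 7, $Y_j\preceq\Pi(\mu_j)$. If $\mu_j<c_F$, this gives $Y_j\preceq\Pi(c_F)$. If $\|\mathcal R_j\|<1$, then $X=P_j-P^*$ satisfies $A_*'X+XA_*\succeq-I$, so $X\preceq\int_0^\infty e^{A_*'t}e^{A_*t}dt$. In both cases $0\preceq P_j\preceq CI$.

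Next apply Lemma 6 with $\beta=\alpha/2$. When $d_i$ is small, (17) gives $e^{-2\beta\gamma_i}\le\|\mathcal R_i\|\le Cd_i$. By (12), there are constants $C_1$ and $r_1\le1/(eC_1)$ such that

$$d_i\le r_1\quad\Longrightarrow\quad d_{i+1}\le C_1d_i^2 .$$

Outside this ball, (2) and $Y_i\succeq-P_-$ give $\|\mathcal R_i\|\ge1/C$. So the horizons (17) are bounded by a constant until the ball is entered. Theorem 1, restarted at $j$, shows that entry takes an additional accumulated horizon of at most $C$. Since $\gamma_i\ge1$ for $i\ge2\log_q\kappa$, entry occurs at an index $k\le C\ln\kappa$. Then $C_1d_{k+l}\le e^{-2^l}$, which proves item 1.

For item 2, the condition number of $Y_0=\kappa I-P_-$ is bounded, so $c\le C$ by Lemma 3. By (7), $X_i:=P_i-P^*\succ0$. Put $\xi_i:=\operatorname{tr}(GX_i)=\tau_i-\operatorname{tr}(G\Sigma^{-1})$.

If $\xi_i$ exceeds a suitable constant, the last claim of Lemma 5 gives $\xi_{i+1}\ge\xi_i/(64n)$. Otherwise, (3) bounds $X_i$ and $A_i$. Then $\operatorname{tr}(GX_ie^{A_it})\ge\xi_i-Ct$ on $[0,1]$, and Lemma 5 applies with $t_0=\xi_i/C$. In both cases,

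$$\xi_{i+1}\ge\min\{\xi_i,\xi_i^3\}/C_2$$

for a constant $C_2\ge2$. Since $\xi_0\ge\kappa/C$, we have $\xi_k\ge1$ for $k=\lfloor\log_{C_2}\xi_0\rfloor$. After that, $\xi_{k+l}\ge C_2^{-3^l}$. The claim follows from $\xi_i\le\|X_i\|\operatorname{tr}G$. ■

*Remark 2:* The first term in (17) uses only $n$ and $\kappa$. The residual in the second term is determined by trajectories, since $x'\mathcal R_ix=\frac d{dt}(x'P_ix)+x'Sx+u'Ru$ under the current policy.

## IV. A Worst-Case Example

Consider the triple integrator

$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=u,\qquad S=I,\quad R=1,$$

with a constant horizon $\gamma$. Define

$$\Lambda:=\gamma\sqrt\kappa\,\min\{1,\gamma/\ln\kappa\}^{3/2}.$$

**Theorem 3:** For this system there are absolute constants $C,\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.

1. (**overshoot & delay**) For every $\gamma\ge\kappa^{-1/7}$, some $P_0$ with $0\preceq P_0\preceq\kappa I$ gives

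$$\max\operatorname{Re}\lambda(A_1)\ge\frac{\Lambda}{C\gamma},\qquad\|P_2\|\ge e^{\Lambda/C},\qquad N_1\ge\Lambda/C .$$

2. (**all constant horizons are slow**) For every $\gamma>0$, some $P_0$ with $0\preceq P_0\preceq\kappa I$ gives $N_1\ge\kappa^{1/7}/(C\ln^{3/2}\kappa)$.

*Proof:* Let $\gamma\ge\kappa^{-1/7}$, and put

$$T_0:=\max\{\gamma,\ln\kappa\},\qquad\bar\ell:=2T_0/\gamma,\qquad a:=\big(\kappa/(2\bar\ell^5)\big)^{1/2}.$$

Then $aT_0=\Lambda/8$ and $\Lambda\ge\kappa^{1/7}/\ln^{3/2}\kappa$. Also $a\to\infty$ as $\kappa\to\infty$, uniformly in $\gamma$.

*Step 1: scaling.* For $\ell\in[1,\bar\ell]$, let $D:=\operatorname{diag}(1,\ell,\ell^2)$ and $\check P_i:=\ell^{-5}DP_iD$. Then $D^{-1}A_iD=\ell\check A_i$, where $\check A_i:=A-G\check P_i$. Substitution in (4) shows that $\check P_i$ is the I-GPI sequence with weight $\check S=\ell^{-6}D^2\preceq I$ and horizon $T=\ell\gamma$.

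With $e_j$ the unit vectors, choose

$$\check P_0=pp',\qquad p:=ae_1+a^{-1}e_3 .$$

Then $\|P_0\|\le2\bar\ell^5a^2=\kappa$.

*Step 2: choice of the phase.* The matrix $\check A_0=A-e_3e_1'-a^{-2}e_3e_3'$ does not depend on $\ell$. It tends to an orthogonal matrix with simple eigenvalues $-1$ and $e^{\pm\mathrm i\pi/3}$. In the limit, the eigenvector for $z$ is $(1,z,z^2)'$.

Let $\sigma\pm\mathrm i\omega\to e^{\pm\mathrm i\pi/3}$ be the complex eigenvalues of $\check A_0$, and put $v(t):=e^{\check A_0't}p$. Continuity of the spectral projectors gives $\|e^{\check A_0t}\|\le Ce^{\sigma t}$ for $t\ge0$. It also gives, uniformly for $t\ge T_0$ as $\kappa\to\infty$,

$$\frac{v(t)}{ae^{\sigma t}}=\frac23\Big(\cos\omega t,\ \cos(\omega t-\tfrac\pi3),\ \cos(\omega t-\tfrac{2\pi}3)\Big)'+o(1).$$

The interval $[T_0,T_0+10]$ contains a subinterval on which $\omega t-2\pi/3$ runs from $\pi/3$ to $2\pi/3$ modulo $2\pi$. There the third component passes from $1/3+o(1)$ to $-1/3+o(1)$, while the second stays at most $-1/3+o(1)$. By the intermediate value theorem, some $T\in[T_0,T_0+10]$ satisfies

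$$v_3(T)=e^{\sigma T},\qquad v_2(T)\le-\tfrac14ae^{\sigma T},\qquad|v_1(T)|\le ae^{\sigma T}.$$

Fix $\ell:=T/\gamma$, which lies in $[1,\bar\ell]$.

*Step 3: the next policy.* Put $m:=e^{2\sigma T}$, so that $m\ge\sqrt\kappa\ge a$. By (4), $\|\check P_1-v(T)v(T)'\|\le Cm$. The gain $(k_1,k_2,k_3):=e_3'\check P_1$ therefore satisfies

$$k_1\le2am,\qquad k_2\le-am/5,\qquad k_3\le Cm .$$

The characteristic polynomial of $\check A_1$ is $z^3+k_3z^2+k_2z+k_1$. At $z=ba$ with $b>0$, its value is at most

$$ma^2\big(b^3+Cb^2-b/5+2/a\big).$$

This is negative for a small absolute constant $b$ and large $\kappa$. Hence $A_1$ has a real eigenvalue $\lambda>ba\ell$, and $\lambda\gamma>baT\ge b\Lambda/8$. For a unit eigenvector $x$, (4) gives

$$x'P_2x\ge\int_0^\gamma e^{2\lambda t}dt\ge\tfrac\gamma2e^{\lambda\gamma}\ge e^{\Lambda/C}.$$

*Step 4: the return.* By (13), $c\le C\sqrt\kappa$. Since $\Lambda/\ln\kappa\to\infty$, (3) gives $\ln\tau_2\ge\Lambda/C$. By Lemma 5, $\tau_{i+1}\ge\tau_i/96$ as long as $\tau_i\ge6c$. The condition $\|P_i-P^*\|\le1$ forces $\tau_i\le C$, so $N_1\ge\Lambda/C$. This proves item 1, and item 2 for $\gamma\ge\kappa^{-1/7}$.

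For $\gamma<\kappa^{-1/7}$, take $P_0=\kappa I$. By (15), $\|P_i-P^*\|\ge e^{-2\alpha s_i}/(2/\kappa+Cs_i)>1$ whenever $s_i=i\gamma\le1/C$. Thus $N_1\ge\kappa^{1/7}/C$. ■

*Remark 3:* For $\gamma\ge\ln\kappa$, we have $\Lambda=\gamma\sqrt\kappa$, so both bounds in (13) are attained up to the value of $C$. For fixed $\gamma$, the lower bounds on $\rho_1$ and $\ln\|P_2\|$ are within a factor $O(\ln^{3/2}\kappa)$ of (13). The power $1/2$ of $\kappa$ is therefore optimal for every fixed horizon.

## V. Concluding Remarks

For stabilizable and detectable LQR, I-GPI with bounded horizons converges uniformly in the accumulated horizon exactly on $\mathcal D$. For controllable systems, its overshoot can be exponential in $\gamma\sqrt\kappa$ and is bounded by (13). The schedule (17) attains the optimal order $\ln\kappa+\ln\ln(1/\varepsilon)$ of iterations without an initial stabilizing policy.

Some questions remain open. We have no upper bound matching the iteration counts of Theorem 3 for constant horizons. Convergence under arbitrary unbounded schedules is not proved. The constants $\delta(n)$ and $q(n)$ have not been computed, and errors in the policy evaluation step are not treated.

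## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, MIT Press, 1998.

[2] M. L. Puterman and M. C. Shin, "Modified policy iteration algorithms for discounted Markov decision problems," *Management Science*, vol. 24, pp. 1127–1137, 1978.

[3] D. Vrabie and F. L. Lewis, "Generalized policy iteration for continuous-time systems," *Proc. Int. Joint Conf. Neural Networks*, pp. 3224–3231, 2009.

[4] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Automatic Control*, vol. 13, pp. 114–115, 1968.

[5] J. Y. Lee, T. Y. Chun, J. B. Park, and Y. H. Choi, "On generalized policy iteration for continuous-time linear systems," *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[6] J. Y. Lee, J. B. Park, and Y. H. Choi, "On integral generalized policy iteration for continuous-time linear quadratic regulations," *Automatica*, vol. 50, pp. 475–489, 2014.

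[7] T. Bian and Z.-P. Jiang, "Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design," *Automatica*, vol. 71, pp. 348–360, 2016.

[8] H. Jiang and B. Zhou, "Bias-policy iteration based adaptive dynamic programming for unknown continuous-time linear systems," *Automatica*, vol. 136, 2022.

[9] C. Chen, F. L. Lewis, and B. Li, "Homotopic policy iteration-based learning design for unknown linear continuous-time systems," *Automatica*, vol. 138, 2022.

[10] J. Wu and Y. Zhu, "Data-driven policy iteration without an initial stabilizing policy: A finite-horizon bootstrap method," arXiv:2609.17191, 2026.

[11] D. Li, X. Zhang, and R. Liu, "Exponential integrators for large-scale stiff Riccati differential equations," *J. Comput. Appl. Math.*, vol. 389, 113360, 2021.

[12] J. Li, D. Li, and H. Yang, "Adaptive low-rank exponential integrators for large-scale differential Riccati equation," arXiv:2603.26429, 2026.

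[13] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, 1996.

[14] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, vol. 16, pp. 621–634, 1971.

[15] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automatic Control*, vol. 53, pp. 1548–1554, 2008.

[16] B. Zhou, "Finite-time stabilization of linear systems by bounded linear time-varying feedback," *Automatica*, vol. 113, 2020.

[17] C. T. Kelley and D. E. Keyes, "Convergence analysis of pseudo-transient continuation," *SIAM J. Numer. Anal.*, vol. 35, pp. 508–523, 1998.

[18] C. Van Loan, "The sensitivity of the matrix exponential," *SIAM J. Numer. Anal.*, vol. 14, pp. 971–981, 1977.
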